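\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scP}{\mathcal{P}}
\newcommand{\spin}{\{-1,+1\}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\rc}{\textsc{randomCut}}
\newcommand{\wf}{\textsc{walkFit}}

\title{A Superlinear Query Lower Bound\\ for Link Classification with Weakly Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limits of active link classification when the edge signs of a two-clustering are flipped with probability at most $p$, possibly in a correlated way. For deterministic query sets and $p\le 1/4$, the best optimality factor is $2$, and $\scO(|V|)$ queries approach it. With independent flips they approach $1$. Our main result is that arbitrarily weak correlations keep the factor near $2-2p$. For all $p$, $t$ and $\delta>0$ we construct graphs of degree at least $\exp\bigl((\ln|V|)^{c}\bigr)$, with $c>0$, on which every learner errs on a fraction $2p(1-p)-\delta$ of its test edges, although any $t$ flips are $\delta$-close to independent. For $p<1/4$ this degree cannot be raised to a fixed power of $|V|$: for every $\gamma>0$, a factor $1+\ve$ is achieved with $\scO(|V|^{1+\gamma})$ queries once pairs of flips are close enough to independent. The value $1/4$ is sharp. From there on, the budget needed for a factor close to $1$ is $\Theta(|V|^2)$ under pairwise independence and $\Theta(|V|^{3/2})$ under $4$-wise independence.
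\end{abstract}

\section{Introduction}
In a signed network each edge records a friendly or a hostile relationship, and link classification is the task of predicting unknown signs from known ones. A common inductive bias is that the nodes form two clusters, with positive edges inside the clusters and negative edges between them. Real networks violate this bias, and the violations need not be independent, since one cause may affect many relationships.

Cesa-Bianchi, Gentile, Vitale and Zappella~\cite{cgvz12a,cgvz12b} proposed a model that allows for this. Each sign is flipped with probability at most $p$, and nothing is assumed about the joint law of the flips. The learner inspects the graph $G=(V,E)$, queries some labels, and predicts the others. A fraction $p$ of mistakes is unavoidable, and the expected number of mistakes divided by $p|E|$ is the \emph{optimality factor}. The algorithms of~\cite{cgvz12b} choose their queries deterministically and multiply signs along short paths. They reach a constant factor with $\scO(|V|^{3/2})$ queries.\footnote{The stated constant is $5$. Its proof counts the flips on the training path; counting also the flip of the test edge gives $6$.} The same argument applied to the spanners of~\cite{add93} gives a factor $2k$ with $\scO(|V|^{1+1/k})$ queries. Much of the later work on noisy edge signs assumes independent flips, and then the hidden clustering itself can be recovered (see, e.g., \cite{abbs14,ms17,tmk17}).

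In this paper we ask how far the factor of~\cite{cgvz12b} can be lowered within the same protocol, and how much independence that takes. With unrestricted correlations the answer is $2$, for every $p\le 1/4$. The lower bound uses an adversary who occasionally corrupts all queried labels at once. One might therefore expect that forbidding strong correlations brings the factor down to $1$ with a nearly linear budget.

We show that this is false at every noise rate. Even when any $t$ flips are $\delta$-close to independent, $|V|\,\mathrm{polylog}\,|V|$ queries leave the factor at essentially $2-2p$. In the other direction, we show that for $p<1/4$ small pairwise correlations allow a factor $1+\ve$ with $\scO(|V|^{1+\gamma})$ queries, for any $\gamma>0$. At $p=1/4$ this fails abruptly: for pairwise independent flips, the budget jumps from at most $|V|^{1+o(1)}$ to $\Theta(|V|^2)$.

The lower bounds rest on random cuts that look like independent noise. The closest earlier work is that of Alon and Nussboim~\cite{an08} and of Doron, Murtagh, Vadhan and Zuckerman~\cite{dmvz20} on edge sampling with bounded independence. They use the fact that a uniformly random cut of a graph of large girth has $t$-wise independent edges. Such a cut has density $1/2$, which corresponds to $p=1/4$, and our results for $p\ge1/4$ adapt their ideas. The main contributions here concern smaller densities. We construct almost independent cuts of any density (Theorem~\ref{t:main}), and we prove that below density $1/2$ they cannot mislead a learner with a polynomially superlinear budget (Theorem~\ref{t:upper}).

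\section{Preliminaries and notation}
The input graph $G=(V,E)$ is simple and connected, and $n=|V|$. A two-clustering is a vector $x\in\spin^V$. For $e=(u,v)$ we write $x_e=x_ux_v$, and we call $\cut(x)=\{e: x_e=-1\}$ a \emph{cut}. The label of $e$ is $Y_e=x_e(1-2F_e)$, where $x$ is hidden and $F_e\in\{0,1\}$ is a random flip. The assignment is \emph{$p$-stochastic} if $\E F_e\le p$ for all $e$, where $0<p<1/2$.

A family of random bits is \emph{$(t,\delta)$-independent} if the joint law of any $t$ or fewer of them is within total variation distance $\delta$ of the product of their marginals. A \emph{$(p,t,\delta)$-assignment} is a $p$-stochastic assignment with $(t,\delta)$-independent flips. The case $t=1$ is the model of~\cite{cgvz12b}, and $\delta=0$ is $t$-wise independence.

A \emph{learner} computes a query set $E_0\subseteq E$ deterministically from $G$ and the model parameters. It then sees the labels on $E_0$ and outputs predictions $\hat Y_e$, possibly randomized, on the test set $E\setminus E_0$. Let $M$ be the number of test edges with $\hat Y_e\ne Y_e$, and let $R$ be the number with $\hat Y_e\neq x_e$. Then
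\begin{equation}\label{e:MR}
\E M\le p\,|E|+\E R~.
\end{equation}
The next fact turns a random cut into a lower bound.

\begin{fact}\label{f:lower}
Let $z$ be a random two-clustering such that the indicators of the events $e\in\cut(z)$ are $(t,\delta)$-independent, with means in $[2p',2p]$. Then for every learner there is a $(p,t,\delta)$-assignment with $\E M\ge\bigl(p+(1-2p)p'\bigr)\,|E\setminus E_0|$.
\end{fact}
\begin{proof}
Draw $x$ uniformly and independently of $z$. Using independent coins, flip each edge of $\cut(z)\cap E_0$ with probability $1/2$ and each test edge with probability $p$. Processing bits separately does not increase total variation distance, so for each value of $x$ this is a $(p,t,\delta)$-assignment.

The queried labels are uniform on $\cut(z)$ and equal $x_e$ elsewhere. Hence, given $z$ and these labels, $x$ and the coordinatewise product $xz$ are equally likely. So $x_e$ is uniform whenever $e\in\cut(z)$, and $\Pr(\hat Y_e\ne x_e)\ge p'$. Finally, $\Pr(\hat Y_e\neq Y_e)=p+(1-2p)\,\Pr(\hat Y_e\ne x_e)$ on test edges. Some fixed $x$ is at least as bad as the average.
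\end{proof}

The bound on $M$ uses the fact that $E_0$ is known to the adversary. This is necessary: by uniform convergence, a secret uniform sample of $\scO\bigl(n/(\ve p)^2\bigr)$ edges gives a factor $1+\ve$. For $R$ there is no such restriction. If we flip each edge of $\cut(z)$ with probability $1/2$ and no other edge, the same proof shows that any estimate of $x_e$ is wrong with probability at least $p'$, even given \emph{all} labels. Thus $\E R\ge p'|E|-q$ for any randomized and adaptive algorithm making $q$ queries.

For upper bounds we use query sets that represent all cuts.

\begin{fact}\label{f:sample}
For every $1\le q\le|E|$ there is a set $E_0$ of $q$ edges such that every cut $C$ satisfies $|C|/|E|\le|C\cap E_0|/q+\sqrt{n/q}$.
\end{fact}
\begin{proof}
By Hoeffding's inequality for sampling without replacement, a random set fails for a given cut with probability at most $e^{-2n}$. There are at most $2^n$ cuts.
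\end{proof}

\section{Bounds and their analysis}
We begin with the two extreme cases. Suppose first that the flips are independent, and let $\hat x$ be the two-clustering with the fewest disagreements on the set $E_0$ of Fact~\ref{f:sample}. At least half of the queried edges in $C=\cut(x\hat x)$ are flipped, so
\begin{equation}\label{e:erm}
\Bigl(\tfrac12-p\Bigr)|C\cap E_0|\le\sum_{e\in C\cap E_0}(F_e-\E F_e)~.
\end{equation}
By Hoeffding's inequality, the maximum of the right-hand side over all cuts has expectation $\scO(\sqrt{nq})$. For fixed $p$ and $\ve$, predicting with $\hat x$ therefore gives a factor $1+\ve$ with $\scO(n)$ queries. With arbitrary correlations we have the following. (Proofs of the theorems are in the appendix.)

\begin{theorem}\label{t:two}
If $p\le1/4$, then on every graph and for every learner there is a $p$-stochastic assignment with $\E M\ge2p\,|E\setminus E_0|$. Conversely, for every fixed $\ve>0$ there is a learner that makes $\scO(n)$ queries and has $\E M\le(2+\ve)\,p|E|$ on all graphs and all $p$-stochastic assignments.
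\end{theorem}

Our main result says that almost all of this loss survives when the correlations are made as weak as we like.

\begin{theorem}\label{t:main}
For all $0<\delta<p<1/2$ and $t\ge2$ there are a constant $c>0$ and arbitrarily large connected regular graphs of degree at least $\exp\bigl((\ln n)^c\bigr)$ with the following property. For every learner there is a $(p,t,\delta)$-assignment such that
\[
\E M\ge\bigl(2p(1-p)-\delta\bigr)\,|E\setminus E_0|~.
\]
One can take $1/c=\scO\bigl(t\log(t/\delta)\bigr)$.
\end{theorem}

On these graphs a budget of $n\,\mathrm{polylog}\,n$ is $o(|E|)$, so it leaves a factor of at least $2-2p-\delta/p-o(1)$. By the remark after Fact~\ref{f:lower}, the construction also applies to an observer of all labels. Such an observer gets a fraction $p-\delta$ of the hidden signs wrong, which is hardly better than copying the labels.

We now describe the graphs. Let $B$ be a bipartite graph of large girth with both sides equal to $\F_2^{m/2}$, so that an edge $e=(u,v)$ is a point of $\F_2^m$. We require the edge set of $B$ to be the common zero set of some polynomials of degree at most two. Let $\scP$ be the space of polynomial functions on $\F_2^m$ of degree at most $D$, let $\scP^*$ be its dual, and let $\ev_e\in\scP^*$ be evaluation at $e$. Consider the graph with nodes $V_B\times\scP^*$ and, for each $e=(u,v)\in E_B$ and $\alpha\in\scP^*$, an edge
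\[
[e,\alpha]\quad\text{joining}\quad(u,\alpha)\quad\text{to}\quad(v,\alpha+\ev_e)~.
\]
Our graph $G$ is any of its connected components.

For $\phi\in\scP$, the two-clustering $(w,\alpha)\mapsto(-1)^{\alpha(\phi)}$ cuts $[e,\alpha]$ exactly when $\phi(e)=1$. So any low-degree noise pattern on $B$ becomes a cut of $G$. However, all copies of one edge $e$ then behave identically. The procedure \rc\ of Figure~\ref{f:rc} removes this correlation by splitting $G$ into random cells and using a fresh polynomial in each cell. The heart of the proof is that the cells rarely split an edge, yet almost always separate two copies of the same edge.

\begin{figure}[h!]
\hrule\vspace{.05in}
\rc \qquad Parameters: integers $r,b,t$ with $bt\le D$, and $\theta:\F_2^b\to\F_2$.
\begin{enumerate}\itemsep0pt
\item Draw independent uniform affine subspaces $A_1,\dots,A_r$ of $\F_2^m$ of codimension $D$. Their indicators $1_{A_i}$ belong to $\scP$.
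\item Assign node $(w,\alpha)$ to the \emph{cell} $\bigl(\alpha(1_{A_1}),\dots,\alpha(1_{A_r})\bigr)\in\F_2^r$.
\item For each cell $\sigma$, draw fresh independent uniform polynomials $h_1,\dots,h_b$ of degree at most $t$, and set $\phi_\sigma=\theta(h_1,\dots,h_b)\in\scP$.
\item Return $z(w,\alpha)=(-1)^{\alpha(\phi_\sigma)}$, where $\sigma$ is the cell of $(w,\alpha)$.
\end{enumerate}
\hrule
\caption{\label{f:rc}The random two-clustering behind Theorem~\ref{t:main}.}
\end{figure}

The idea of turning edge sets into cuts by passing to a covering graph comes from~\cite{ags12,ost12}, where the full $\F_2$-homology cover is used. The use of the Reed--Muller test of~\cite{bkssz10} to keep the graph small follows the short code of~\cite{bgh15}. The full homology cover would only give a degree below $\log n$.

\subsection{How far the lower bound can be raised}
It is natural to ask whether the degree in Theorem~\ref{t:main} can be $n^\gamma$, with $\gamma$ independent of $\delta$. For $p<1/4$ it cannot, even when $t=2$.

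\begin{theorem}\label{t:upper}
For all fixed $p<1/4$ and $\gamma,\ve>0$ there are $\delta>0$ and a learner that makes $\scO(n^{1+\gamma})$ queries and has $\E M\le(1+\ve)\,p|E|$ on all graphs and all $(p,2,\delta)$-assignments.
\end{theorem}

The learner, \wf, looks for a two-clustering whose disagreements with the labels are spread evenly, as measured by random walks. Let $H$ be a graph without isolated nodes, and let $L$ and $j$ be positive integers. Draw a uniform edge $e=(u,v)$ of $H$ with a uniform orientation. Run $2L$ independent simple random walks of $j$ steps in $H$, with $L$ starting from $u$ and $L$ from $v$, and let $W$ be the list of their endpoints. For $\xi\in\mathbb{R}^{E_H}$ define the seminorm
\[
\|\xi\|_H=\E\bigl|\E[\xi_e\mid u]\bigr|+\E\bigl|\E[\xi_e\mid W]\bigr|~.
\]

\begin{figure}[h!]
\hrule\vspace{.05in}
\wf \qquad Parameters: $p,\gamma,q,d,L,j$.
\begin{enumerate}\itemsep0pt
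\item Query the $q$ edges $E_0$ given by Fact~\ref{f:sample} (all edges if $|E|\le q$).
\item Remove from $E_0$ edge-disjoint subgraphs $H_1,H_2,\dots$ given by Lemma~\ref{l:mix} in the appendix, until fewer than $dn^{1+\gamma}$ edges remain.
\item For a two-clustering $x'$, let $F^{x'}_e$ be the indicator of $Y_e\ne x'_e$, and set
\[
\score(x')=\min_{\mu\in[0,p]^{E_0}}\ \sum_i|E_{H_i}|\,\bigl\|F^{x'}-\mu\bigr\|_{H_i}~.
\]
\item Find $\hat x$ of minimum score and predict $\hat Y_e=\hat x_e$.
\end{enumerate}
\hrule
\caption{\label{f:wf}The learner behind Theorem~\ref{t:upper}.}
\end{figure}

The subgraphs $H_i$ are chosen so that $W$ leaves many candidates for $e$. Weakly correlated flips then average out, and the hidden clustering has a small score. If two clusterings have small scores, the cut between them contains at most about a fraction $2p<1/2$ of the edges at most nodes. A node's side of this cut can thus be read from its neighbors. We show that the cut can then be detected from $W$, which forces it to be small.

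\subsection{The threshold at $p=1/4$}
The last argument needs $2p<1/2$, and the next result shows that the conclusion needs it too.

\begin{theorem}\label{t:quarter}
Fix $1/4\le p<1/2$ and $t\ge2$, and let $k=\lfloor t/2\rfloor$. On every graph of girth greater than $t$, and for every learner, there is a $(p,t,0)$-assignment with $\E M\ge\frac{1+2p}{4}\,|E\setminus E_0|$. Conversely, for every fixed $\ve>0$ there is a learner that makes $\scO(n^{1+1/k})$ queries and has $\E M\le(1+\ve)\,p|E|$ on all graphs and all $(p,t,0)$-assignments.
\end{theorem}

If $\ve<\frac{1-2p}{4p}$, a factor $1+\ve$ on a graph of girth greater than $t$ thus requires $\Omega(|E|)$ queries. Complete bipartite graphs and generalized polygons have girth $2k+2>t$ and $\Omega(n^{1+1/k})$ edges for $k=1,2,3,5$ (see~\cite{lw25}). For these $k$ the budget is $\Theta(n^{1+1/k})$. For other $k$ the same follows from the girth conjecture of Erd\H{o}s, and known graphs give $\Omega(n^{1+2/(3k)})$~\cite{lw25}.

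The following table lists the worst-case budget for a factor $1+\ve$, with $p$ fixed and $\ve$ a small constant.

\begin{center}
\begin{tabular}{l|c|c}
Flips & $p<1/4$ & $1/4\le p<1/2$\\
\hline
arbitrary & $\Theta(n^2)$ & $\Theta(n^2)$\\
$2$-wise or $3$-wise independent & at most $n^{1+o(1)}$ & $\Theta(n^2)$\\
$4$-wise or $5$-wise independent & at most $n^{1+o(1)}$ & $\Theta(n^{3/2})$\\
independent & $\scO(n)$ & $\scO(n)$
\end{tabular}
\end{center}

In particular, the budget $n^{3/2}$ of~\cite{cgvz12b} is more than is needed for a constant factor. For $p\ge1/4$, it is exactly the budget needed to benefit from $4$-wise independence.

\section{Conclusions and open problems}
For $p\le 1/4$, the optimality factor of~\cite{cgvz12b} can be lowered to $2+\ve$, and no lower than $2$ with $o(|E|)$ queries. With a nearly linear budget, almost independent flips do not bring it appreciably below $2-2p$. Three questions remain. First, for a fixed small $\delta>0$ and $p<1/4$, we place the budget for a factor $1+\ve$ only between $n\exp\bigl((\ln n)^c\bigr)$ and $n^{1+\gamma}$, up to constants. Second, for exactly pairwise independent flips and $p<1/4$, we do not know whether $\scO(n)$ queries suffice. Third, our upper bounds concern queries only. The learners as described take exponential time, and we make no claim about efficient versions.

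\section{Appendix with missing proofs}

\begin{proof}[Proof of Theorem~\ref{t:two}]
For the lower bound, draw $x$ uniformly and take two disjoint events of probability $2p$ each, independent of $x$. On the first, flip the queried edges by independent fair coins. On the second, do the same to the test edges. Each edge is flipped with probability $p$, and on either event each prediction is wrong with probability $1/2$. Now fix the worst $x$.

For the upper bound assume $\ve\le1$. By~\cite{bss12}, for every $\eta\in(0,1)$ there is a set $E_0$ of $\scO(n/\eta^2)$ edges with positive weights $w$ such that $\bigl|w(C\cap E_0)-|C|\bigr|\le\eta|C|$ for every cut $C$. Summing over the cuts around single nodes gives $w(E_0)\le(1+\eta)|E|$.

Consider any distribution on two-clusterings $x$, and put
\[
s_e=\E\,x_e~,\qquad U=\sum_{e\in E}(1-|s_e|)~,\qquad U_0=\sum_{e\in E_0}w_e(1-|s_e|)~.
\]
We claim that $U\le(1+\ve/3)U_0$ if $\eta$ is small enough in terms of $\ve$. Let $g$ be an even polynomial within $\tau$ of $1/(1+|s|)$ on $[-1,1]$, and write
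\[
h(s)=(1-s^2)g(s)=\sum_{i\ge1}c_i(1-s^{2i})~.
\]
Then $|h(s)-(1-|s|)|\le2\tau(1-|s|)$. The number $(1-s_e^{2i})/2$ is the probability that $e$ is cut by the product of $2i$ independent samples. So the sum of $1-s_e^{2i}$ over $E$ and its weighted sum over $E_0$ differ by at most $\eta\sum_{e\in E}(1-s_e^{2i})\le2i\eta U$. Therefore
\[
(1-2\tau)U\le(1+2\tau)U_0+2\eta U\sum_i i|c_i|~.
\]
The claim follows by choosing first $\tau$ and then $\eta\le\ve/3$ small enough.

Fix the observed labels, and consider the zero-sum game in which the learner picks $\hat Y\in\spin^E$, the opponent picks $x$, and the learner pays
\[
\bigl|\{e\in E:\hat Y_e\neq x_e\}\bigr|-(1+\ve/3)\,w\bigl(\{e\in E_0:Y_e\ne x_e\}\bigr)~.
\]
Against any distribution on $x$, predicting the sign of $s_e$ costs at most $U/2-(1+\ve/3)U_0/2\le0$ in expectation. By the minimax theorem, some randomized $\hat Y$ has expected cost at most $0$ against every $x$. With this predictor $\E R\le(1+\ve/3)\,p\,w(E_0)\le(1+\ve)p|E|$, and~(\ref{e:MR}) concludes the proof.
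\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We use three known results.
\begin{enumerate}\itemsep0pt
\item[(i)] \cite{lu95} For odd $\ell\ge3$ and every prime power $Q$, there is a $Q$-regular bipartite graph of girth at least $\ell+5$ with both sides equal to $\F_Q^\ell$, in which adjacency is defined by equations of degree two in the coordinates of the two endpoints.
\item[(ii)] \cite[Ch.~13]{ms77} A polynomial of degree less than $m$ sums to zero over $\F_2^m$. If every polynomial of degree at most $i$ sums to zero over a nonempty subset $S$ of a binary vector space, then $|S|\ge2^{i+1}$.
\item[(iii)] \cite[Theorem~1]{bkssz10} There is an absolute constant $\kappa\in(0,1/4]$ such that the following holds for $D<m$. If $f:\F_2^m\to\F_2$ differs in at least $\Delta$ points from every polynomial of degree at most $m-D-1$, then $f$ sums to $1$ over a uniform affine subspace of codimension $D$ with probability at least $\min\{\Delta2^{-D-1},\kappa\}$.
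\end{enumerate}

\textbf{Parameters.} Let $\eta=\delta/(t+1)$ and $b=\lceil\log_2(1/\eta)\rceil$. Choose a multiple $\rho$ of $2^{-b}$ in $[2p-2\eta,2p-\eta]$, and let $\theta:\F_2^b\to\F_2$ equal $1$ on a fraction $\rho$ of its inputs. Take the least $r$ with $t^2(1-\kappa)^r\le\eta/2$, and then the least $D\ge bt$ with $tr2^{-D}\le\eta/2$. Thus $D=\scO\bigl(t\log(t/\delta)\bigr)$.

Let $B$ be the graph in~(i) with $\ell=2^D+1$ and $Q=2^s$. Field multiplication is $\F_2$-bilinear. Hence, in a basis of $\F_Q$ over $\F_2$, the set $E_B\subseteq\F_2^m$ with $m=2\ell s$ is the common zero set of polynomials of degree at most two. The graph $G$ built from $B$ is simple and $2^s$-regular, and $2^s\le n\le2Q^\ell\,2^{(m+1)^D}$. So $\ln n=\scO(s^D)$ as $s\to\infty$, and the degree is at least $\exp\bigl((\ln n)^{1/(D+1)}\bigr)$ for large $s$.

\textbf{Cells separate copies of an edge.} Let $[e,\alpha]$ and $[e,\alpha']$ be distinct edges of $G$, with $e=(u,v)$. A path in $G$ from $(u,\alpha)$ to $(u,\alpha')$ projects to a closed walk in $B$. Let $Z$ be the set of edges used an odd number of times by this walk. All degrees in $Z$ are even, and
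\[
\sum_{f\in Z}\ev_f=\alpha+\alpha'\ne0~.
\]
We claim that $1_Z$ differs in at least $2^{D-1}$ points from every polynomial of degree at most $m-D-1$. Suppose instead that it differs from one exactly on a set $S$ with $|S|<2^{D-1}$. By the first part of~(ii),
\begin{equation}\label{e:moments}
\sum_{y\in S}\phi(y)=\sum_{f\in Z}\phi(f)\qquad\text{for all }\phi\in\scP~.
\end{equation}
In particular $S$ is nonempty.

Let $g$ be one of the polynomials defining $E_B$. Apply~(\ref{e:moments}) to $\phi=gh$ with $\deg h\le D-2$. The right-hand side vanishes, so every such $h$ sums to zero over $\{y\in S:g(y)=1\}$. By the second part of~(ii), this set is empty. Hence $S\subseteq E_B$.

Next apply~(\ref{e:moments}) to the polynomials that depend only on the left endpoint. The right-hand side vanishes because the degrees in $Z$ are even. So all these polynomials sum to zero over the left nodes of odd degree in $S$, and by~(ii) there are no such nodes. The same holds on the right. Thus $S$ is a nonempty subgraph of $B$ with even degrees, and it contains a cycle of length less than $2^{D-1}$. This contradicts the girth of $B$ and proves the claim.

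The nodes $(u,\alpha)$ and $(u,\alpha')$ lie in the same cell exactly when $|Z\cap A_i|$ is even for all $i$. By the claim and~(iii), this has probability at most $(1-\kappa)^r$.

\textbf{The cut is almost independent.} Fix at most $t$ distinct edges of $G$. The endpoints of $[e,\alpha]$ lie in different cells only if $e\in A_1\cup\dots\cup A_r$, which has probability at most $r2^{-D}$. So, except with probability $tr2^{-D}+t^2(1-\kappa)^r\le\eta$, each of our edges $[e,\alpha]$ lies inside a cell $\sigma$, and the pairs $(\sigma,e)$ are all distinct.

Condition on subspaces for which this happens. An edge $[e,\alpha]$ inside $\sigma$ is cut exactly when $\phi_\sigma(e)=1$. Polynomials of degree at most $t$ interpolate any values at $t$ points, so a uniform one takes independent uniform values there. Different cells use independent polynomials. Hence our edges are cut independently, each with probability $\rho$.

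Without conditioning, the joint law of the cut indicators is therefore within $\eta$ of independent Bernoulli$(\rho)$ bits. Each marginal is within $\eta$ of $\rho$, so the joint law is within $(t+1)\eta=\delta$ of the product of its marginals. The marginals lie in $[2p-3\eta,2p]\subseteq[2(p-\delta),2p]$. Fact~\ref{f:lower} with $p'=p-\delta$ gives the theorem.
\end{proof}

The proof of Theorem~\ref{t:upper} uses three lemmas. Throughout, $H$ has $N$ nodes and degrees $d_u$, the matrix $P$ is its simple random walk, and $\pi_u=d_u/(2|E_H|)$. The first lemma combines two known ideas: a subgraph of maximal density expands (see, e.g.,~\cite{tom24}), and expansion of small sets bounds the trace of the walk~\cite{abs15}.

\begin{lemma}\label{l:mix}
For all $\beta,\gamma\in(0,1]$ there are $j$ and $d_0$ such that the following holds for $d\ge d_0$. Every graph with $n$ nodes and at least $dn^{1+\gamma}$ edges, connected or not, has a subgraph $H$ of minimum degree at least $d$ with $\tr\,P^{2j}\le N^\beta$.
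\end{lemma}
\begin{proof}
Let $H$ maximize $\rho=|E_H|/N^{1+\gamma}$, so that $\rho\ge d$, and put $\Delta=|E_H|/N=\rho N^\gamma$. Deleting a node does not increase the ratio, so
\[
d_u\ge\rho N^{1+\gamma}-\rho(N-1)^{1+\gamma}\ge\Delta\ge d~.
\]
In particular $N>d_0$.

Let $A$ be the symmetric matrix with entries $1/\sqrt{d_ud_v}$ on the edges of $H$. It is similar to $P$, and $\|A\|\le1$. Put $s=N^{1-\beta/2}$ and $\zeta=4N^{-\beta\gamma/4}$, and let $S$ be a set of at most $2s$ nodes. Every subgraph of $H$ inside $S$ has average degree at most $2\rho(2s)^\gamma\le\zeta^2\Delta/4$. By repeatedly removing a node of least degree, we can orient the edges inside $S$ with out-degrees at most $\zeta^2\Delta/4$. For $f,g$ supported on $S$, the Cauchy--Schwarz inequality gives
\[
\sum_{u\to v}\frac{|f_ug_v|}{\sqrt{d_ud_v}}\le\Bigl(\sum_{u\to v}\frac{f_u^2}{d_u}\Bigr)^{1/2}\Bigl(\sum_{u\to v}\frac{g_v^2}{d_v}\Bigr)^{1/2}\le\frac{\zeta}{2}\,\|f\|\,\|g\|~.
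\]
Adding the same bound with $f$ and $g$ exchanged, we get $|f^\top Ag|\le\zeta\|f\|\,\|g\|$.

Fix a node $u$ and let $f_i=A^i1_u$. Its entries are $P^i(u,v)\sqrt{d_u/d_v}$, so they are nonnegative and sum to at most $a_u=\sqrt{d_u/\Delta}$. At most $s$ entries exceed $a_u/s$, and the others form a vector of norm at most $a_u/\sqrt s$. Split $f_i$ and $f_{i+1}$ in this way. Since $\|f_{i+1}\|\le\|f_i\|$,
\[
\|f_{i+1}\|^2=f_{i+1}^\top Af_i\le\zeta\|f_i\|^2+\frac{2a_u}{\sqrt s}\|f_i\|\le2\zeta\|f_i\|^2+\frac{a_u^2}{s\zeta}~.
\]
Sum over $u$ and use $\sum_ua_u^2=2N$. The traces $T_i=\tr\,P^{2i}$ satisfy $T_0=N$ and $T_{i+1}\le2\zeta T_i+N^{3\beta/4}/2$. If $d_0$ is large, then $2\zeta\le\min\{1/2,N^{-\beta\gamma/8}\}$. For $j=\lceil8/(\beta\gamma)\rceil$ we then obtain $T_j\le1+N^{3\beta/4}\le N^\beta$.
\end{proof}

\begin{lemma}\label{l:noise}
Let $\beta=1/(4L+2)$, and let $H$ and $j$ be as in Lemma~\ref{l:mix}. If the flips are $(2,\delta)$-independent, then $\E\,\|F-\E F\|_H\le2\sqrt{\delta+(4L+4)d^{-\beta}}$.
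\end{lemma}
\begin{proof}
Distinct flips have covariance at most $\delta$. So for any probability vector $a$ on the edges, $\sum_ea_eF_e$ has variance at most $\delta+\sum_ea_e^2$. By Jensen's inequality, it suffices to show $\E\sum_ea_e^2\le(4L+4)d^{-\beta}$ when $a$ is the conditional law of the random edge given $u$, and when it is the conditional law given $W$. In the first case $\sum_ea_e^2=1/d_u\le1/d$.

For the second case, consider one of the walks, say from $u$ to $w$. Its starting point has law $\pi$, so by reversibility
\[
\E\,\frac{P^j(u,w)}{\pi_w}=\sum_{u,w}P^j(u,w)P^j(w,u)=\tr\,P^{2j}\le N^\beta~.
\]
Let $\pi(W)$ be the product of $\pi_w$ over the $2L$ endpoints. We evaluate probability mass functions at the sampled pair $(e,W)$, with $e$ oriented. By Markov's inequality, $\Pr(W\mid e)\le N^{4L\beta}\pi(W)$ except with probability $2LN^{-\beta}$. Also, $\Pr(W)\ge N^{-\beta}\pi(W)$ except with probability $N^{-\beta}$. When both hold, Bayes' rule gives
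\[
\Pr(e\mid W)\le\frac{N^{(4L+1)\beta}}{2|E_H|}\le N^{-\beta}~.
\]
Hence $\E\,\Pr(e\mid W)\le(2L+2)N^{-\beta}$. The left-hand side is the expected sum of the squared conditional probabilities of the oriented edges. Forgetting the orientation at most doubles it, and $N\ge d$.
\end{proof}

In the last lemma it is essential that $L$ does not depend on $j$.

\begin{lemma}\label{l:cut}
For all $p<1/4$ and $\eta>0$ there is $L$ such that for every $j$ there is $K$ with the following property. If $H$ has no isolated nodes, $C$ is a cut of $H$, and $\xi\in[-2,2]^{E_H}$ satisfies $1_C(e)\le2p+\xi_e$ for all $e$, then $|C|/|E_H|\le8\eta+K\|\xi\|_H$.
\end{lemma}
\begin{proof}
Let $\lambda=1-4p>0$. By the Weierstrass theorem there is a polynomial $\psi:[-1,1]\to[0,1]$ that is at least $1-\eta$ on $[-1,-\lambda^2/4]$ and at most $\eta$ on $[\lambda^2/4,1]$. Let $L\ge1$ bound its degree.

Write $C=\cut(z)$, $y=Pz$ and $\omega=\|\xi\|_H$. Then $|y_u|\le1$ and
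\[
z_uy_u=1-2\,\Pr(e\in C\mid u)\ge\lambda-2\,\E[\xi_e\mid u]~.
\]
By Markov's inequality, $z_uy_u\ge\lambda/2$ except with probability $4\omega/\lambda$. The same holds for $v$, which has the same law as $u$. When both hold, $y_uy_v$ has the sign of $z_uz_v$ and absolute value at least $\lambda^2/4$. Therefore
\begin{equation}\label{e:psi}
\E\,\bigl|\psi(y_uy_v)-1_C(e)\bigr|\le\eta+8\omega/\lambda~.
\end{equation}

We next find a function $\Phi$ with $|\Phi|\le\Lambda$, where $\Lambda$ depends only on $\psi$, $j$ and $\eta$, such that
\begin{equation}\label{e:Phi}
\E\,\bigl|\E[\Phi(W)\mid e]-\psi(y_uy_v)\bigr|\le\eta~.
\end{equation}
The polynomials $s\bigl(1-(1-s^2)^i\bigr)^j$ are divisible by $s^j$ and converge to $s$ uniformly on $[-1,1]$ as $i\to\infty$. So for each $\tau>0$ there is a polynomial $g_\tau$ with $|s^jg_\tau(s)-s|\le\tau$ on $[-1,1]$. Let $b(\tau)\ge1$ bound the sum of the absolute values of its coefficients. Since $P$ is stochastic, the function $f=g_\tau(P)z$ satisfies $|f|\le b(\tau)$ and $|P^jf|\le b(\tau)$. Since $P$ is self-adjoint in $L_2(\pi)$ with spectrum in $[-1,1]$, it also satisfies $\E\,|P^jf(u)-y_u|\le\tau$.

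Put $\tau_1=\tau$ and $\tau_i=\tau/\bigl(b(\tau_1)\cdots b(\tau_{i-1})\bigr)$, and let $f_i=g_{\tau_i}(P)z$. For $\ell\le L$ write $(y_uy_v)^\ell=\prod_{i\le2\ell}y_{u_i}$, where $u_i$ alternates between $u$ and $v$. Replace the factors $y_{u_i}$ by $P^jf_i(u_i)$ one at a time, in increasing order of $i$. At step $i$ the expected absolute change is at most $b(\tau_1)\cdots b(\tau_{i-1})\,\tau_i=\tau$. The final product equals
\[
\E\Bigl[\,\prod_{i\le2\ell}f_i(w_i)\Bigm|e\Bigr]~,
\]
where the $w_i$ are the endpoints of distinct walks, the $i$-th starting from $u_i$. Combining these products with the coefficients of $\psi$, and taking $\tau$ small in terms of $\psi$ and $\eta$, gives~(\ref{e:Phi}).

On $C$ we have $\xi_e\ge1-2p\ge1/2$. By~(\ref{e:psi}), (\ref{e:Phi}) and $|\xi_e|\le2$,
\[
\frac{|C|}{2|E_H|}\le\E\bigl[\xi_e1_C(e)\bigr]\le\E\bigl[\xi_e\Phi(W)\bigr]+4\eta+\frac{16\omega}{\lambda}\le\Lambda\omega+4\eta+\frac{16\omega}{\lambda}~,
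\]
where the last step conditions on $W$. Take $K=2\Lambda+32/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Assume $\gamma,\ve\le1$ and let $\eta=\ve p/11$. We fix the constants in the following order. Take $L$ from Lemma~\ref{l:cut}, put $\beta=1/(4L+2)$, take $j$ and $d_0$ from Lemma~\ref{l:mix}, and take $K$ from Lemma~\ref{l:cut}. Then choose $d\ge\max\{d_0,1/\eta\}$ and $\delta>0$ with
\[
4K\sqrt{\delta+(4L+4)d^{-\beta}}\le\eta~.
\]
Run \wf\ with $q=\lceil dn^{1+\gamma}/\eta\rceil$. If $|E|\le q$ there are no test edges, so assume $|E|>q$.

For the hidden clustering $x$ we have $F^x=F$. Taking $\mu=\E F$ and applying Lemma~\ref{l:noise} gives $\E\,\score(x)\le\eta q/(2K)$. Now let $\mu$ and $\hat\mu$ attain the scores of $x$ and $\hat x$, and put
\[
C=\cut(x\hat x)~,\qquad\xi=(F^x-\mu)+(F^{\hat x}-\hat\mu)~.
\]
On each edge of $C\cap E_0$, one of $x$ and $\hat x$ disagrees with the label. So $1_C\le2p+\xi$ on $E_0$, and Lemma~\ref{l:cut} applies to every $H_i$. At most $\eta q$ queried edges lie outside the $H_i$, and $\score(\hat x)\le\score(x)$. Hence
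\[
\E\,|C\cap E_0|\le\eta q+8\eta q+2K\,\E\,\score(x)\le10\eta q~.
\]
Since $\sqrt{n/q}\le\eta$, Fact~\ref{f:sample} gives $\E R\le\E|C|\le11\eta|E|=\ve p|E|$. Now apply~(\ref{e:MR}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:quarter}]
If the girth exceeds $t$, any $t$ edges form a forest, so a uniform two-clustering cuts them independently with probability $1/2$ each, as in~\cite{dmvz20}. Fact~\ref{f:lower} with $p'=1/4$ gives the lower bound.

For the upper bound, let $q\ge kn$. If $|E|\le q$ we query all edges. Otherwise we query the set $E_0$ of Fact~\ref{f:sample} and predict with a clustering $\hat x$ having the fewest disagreements. We bound~(\ref{e:erm}) by the trace method, with the degree normalization of~\cite{hkm23}. Let $X$ be the symmetric matrix with entries $F_e-\E F_e$ on $E_0$ and zero elsewhere. Let $d_u$ be the degrees in $E_0$, and put
\[
d=2q/n~,\qquad\Gamma=\mathrm{diag}(d_u+d)~,\qquad A=\Gamma^{-1/2}X\Gamma^{-1/2}~.
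\]

Expand $\E\,\tr A^{2k}$ over closed walks of length $2k$, where a step leaving $u$ has weight $1/(d_u+d)$. By $2k$-wise independence, a walk that uses some edge exactly once contributes zero. Any other walk uses at most $k$ distinct edges and contributes at most the product of its weights. There are $n$ starting points and at most $4^k$ ways to mark the steps that use an edge for the first time. The choices for a marked step have total weight at most $1$. There are at least $k$ unmarked steps, and the choices for each have total weight at most $k/d\le1$. So
\[
\E\,\tr A^{2k}\le n(4k/d)^k\qquad\text{and}\qquad\E\|A\|\le2\sqrt{kn^{1/k}/d}~.
\]

For any cut $C=\cut(z)$,
\[
\sum_{e\in C\cap E_0}(F_e-\E F_e)=\tfrac14\bigl(\mathbf{1}^\top X\mathbf{1}-z^\top Xz\bigr)\le\tfrac12\|A\|\,\tr\,\Gamma=2q\|A\|~.
\]
Together with~(\ref{e:erm}) and Fact~\ref{f:sample}, this gives
\[
\frac{\E R}{|E|}\le\frac{4\,\E\|A\|}{1-2p}+\sqrt{\frac nq}\le\frac{7}{1-2p}\sqrt{\frac{k\,n^{1+1/k}}{q}}~.
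\]
The right-hand side is at most $\ve p$ for some $q=\scO(n^{1+1/k})$, and~(\ref{e:MR}) concludes the proof.
\end{proof}

\end{document}
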